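\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}
\title{Evolution Can Beat Greedy: The Simple Genetic Algorithm as a Primal--Dual Method for General Cover Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximation guarantees for general purpose evolutionary algorithms on cover problems usually come from imitating the greedy algorithm. We show that the primal--dual method is also embedded in evolution, namely in the simple genetic algorithm (SGA) with proportional selection and uniform crossover. Suppose that every minimal set whose absence destroys feasibility has at most $f$ elements. For fixed $f$ and polynomially bounded integer weights, SGA finds an $f$-approximate solution of the minimum weight general cover problem in polynomial time. The utility function only has to be monotone, and a bare feasibility test can replace it. In particular, SGA attains the optimal ratio $2$ for vertex cover. In contrast, we prove that the multi-objective algorithm GSEMO can stay at ratio $\Omega(\log n)$ on weighted vertex cover for exponential time. We also show that SGA attains the asymptotically optimal logarithmic ratio for real-valued submodular cover.
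\end{abstract}

\section{Introduction}\label{sec1}

Why do evolutionary algorithms find good solutions to NP-hard problems? Zhang, Zhu, Tang, Ran, Du and Zhang \cite{Source} studied this question for the following problem.

\begin{definition}[minimum general cover problem (MinGC)]
{\rm We are given a set $X$ of $n$ elements, a positive weight $w_v$ for each $v\in X$, and a monotone nondecreasing utility function $g:2^X\to\mathbb R$. A set $C\subseteq X$ is \emph{feasible} if $g(C)=g(X)$. The goal is a feasible set minimizing $w(C)=\sum_{v\in C}w_v$.}
\end{definition}

They proved that, under a relaxed form of submodularity, the \emph{global simple evolutionary multi-objective optimizer} (GSEMO) nearly matches the logarithmic ratio of the greedy algorithm. They asked which structural properties of a problem lead to performance guarantees for evolutionary algorithms, especially without submodularity and with real-valued constraints.

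An analysis that follows a greedy path cannot do better than greedy. For vertex cover and many related problems, greedy has ratio $\Theta(\log n)$, while the primal--dual method has a constant ratio. In this paper we show that this second mechanism is carried out by the \emph{simple genetic algorithm} (SGA) \cite{Goldberg}. SGA has one bit per element, one fitness value, no elitism and no repair step.

The relevant property concerns only the feasible sets. Call $B\subseteq X$ a \emph{blocker} if $X\setminus B$ is infeasible. The \emph{width} of an instance is the largest size of an inclusion-minimal blocker. Vertex cover has width $2$, since its minimal blockers are the edges. Our results are as follows.

\begin{itemize}
\item On every MinGC instance of fixed width $f$ with polynomially bounded integer weights, SGA achieves ratio $f$ in polynomial time (Theorem \ref{main}). Arbitrary weights cost a further factor $1+\varepsilon$ (Corollary \ref{cor}). No form of submodularity is needed, and the running time need not depend on the values of $g$. Weights enter through the fitness and through a bias in the random initial population. For unweighted set cover of bounded frequency, including vertex cover, the usual uniform initial population suffices.
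\item GSEMO, as formulated in \cite{Source}, has no such guarantee. There are instances of width $2$ on which its ratio is $\Omega(\log n)$ for $2^n$ iterations, with overwhelming probability (Theorem \ref{lower}).
\item SGA also has guarantees at unbounded width. It achieves a polylogarithmic ratio for unweighted set cover from the uniform initial population (Theorem \ref{setcover}). With a logarithmic penalty, it asymptotically achieves the greedy ratio for real-valued submodular cover (Theorem \ref{real}).
\end{itemize}

Our technique, \emph{frequency-tracking analysis}, follows the fraction $p_v$ of the population that contains $v$. Up to scaling, $-\ln p_v$ behaves as the slack of the dual constraint of $v$. We use weak selection, rare mutation and a large population. The resulting polynomials have high degree, and we make no claim about practical parameter values.

\subsection{Related Works}

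Friedrich {\it et al.} \cite{Friedrich} proved a logarithmic ratio for GSEMO on set cover. They also showed that the $(1+1)$ EA can need exponential expected time to approximate vertex cover within any constant. Crawford \cite{Crawford} gave a bicriteria evolutionary algorithm for real-valued submodular cover. Ratio $2$ for vertex cover has been reached by building a matching or a linear program into the algorithm: through an edge-based representation \cite{Jansen}, by evolving dual solutions \cite{PFN}, or by using an LP value as an objective \cite{PSN}.

Ratio $f$ for set cover of frequency $f$ is classical \cite{BYE,Hochbaum}. Koufogiannakis and Young \cite{KY} extended it to arbitrary monotone constraints on $f$ variables. For vertex cover, the sequential random processes of Pitt \cite{Pitt} and Veldt \cite{Veldt} have expected ratio $2$. Thus the ratios in this paper are not new; what is new is that SGA attains them. Under the Unique Games Conjecture, no constant ratio below $f$ is possible \cite{KR}. For $f=2$, a recent preprint proves NP-hardness without the conjecture \cite{OpenAI}.

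With mutation probability $1/n$ and small populations, SGA needs exponential time even on {\sc OneMax} \cite{OW}. Level-based analysis shows that suitably tuned genetic algorithms reach local optima \cite{DEL}. This does not suffice here, since a minimal vertex cover can be $n-1$ times larger than a minimum one. We know of no earlier worst-case approximation guarantee for SGA on vertex cover or set cover.

Weak selection with recombination keeps an infinite population close to a product distribution \cite{Nagylaki}. Chastain {\it et al.} \cite{CLPV} identified the resulting dynamics with multiplicative weight updates, and Livnat {\it et al.} \cite{Livnat} studied them on Boolean fitness functions. Lemma \ref{track} below is a finite-population version of this principle. Its proof uses the description of repeated crossover by Rabani, Rabinovich and Sinclair \cite{RRS}.

Section \ref{sec2} describes SGA and frequency-tracking analysis. Section \ref{sec3} proves the main theorem, the lower bound for GSEMO and the results for unbounded width. Section \ref{sec4} lists open questions.

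\section{Overview of Algorithm Design and Analysis}\label{sec2}

\subsection{Overview of SGA}

We assume $n\geq2$ and identify a subset of $X$ with its characteristic vector $\mathbf x$, called an \emph{individual}. For $p\in[0,1]^X$, let $q_v=1-p_v$, and let $S_p$ be the random set containing each $v$ independently with probability $p_v$. For a set function $\varphi$, write $\bar\varphi(p)=\E\,\varphi(S_p)$. This is a multilinear function of $p$.

SGA minimizes a \emph{loss} $L:2^X\to[0,K]$, where $K\geq1$. As usual for proportional selection, the fitness is a constant minus the loss. We write it as $1-\sigma L$, where $\sigma<1/K$ is the \emph{selection intensity}.

\begin{algorithm}[H]
\caption{SGA}
\begin{algorithmic}[1]
\STATE \textbf{Input:} loss $L$, intensity $\sigma$, mutation parameter $u\in[0,1]$, population size $\mu$, horizon $T$, and $p^0\in[0,1]^X$.
\STATE Let $P_0$ consist of $\mu$ independent samples of $S_{p^0}$.
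\FOR{$t=1,\ldots,\lceil T/\sigma\rceil$}
\FOR{$i=1,\ldots,\mu$}
\STATE Draw two parents independently from $P_{t-1}$, choosing $\mathbf x$ with probability proportional to $1-\sigma L(\mathbf x)$.
\STATE Form a child by copying each bit independently from a uniformly random one of the two parents.
\STATE Flip each bit independently with probability $\sigma u$, and put the child into $P_t$.
\ENDFOR
\ENDFOR
\STATE Return a lightest feasible individual generated, if any.
\end{algorithmic}
\end{algorithm}

Running time is measured by the number of evaluated individuals.

\subsection{Frequency-Tracking Analysis}

Let $p_v(\sigma t)$ be the fraction of $P_t$ that contains $v$. Linear interpolation gives the \emph{frequency curve} $p(\tau)$, $0\leq\tau\leq T$. Call a continuous piecewise linear curve in $[0,1]^X$ an \emph{$\eta$-trajectory} if, for every $v$, we have $|p_v(0)-p_v^0|\leq\eta$ and, away from the breakpoints,
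\begin{equation}\label{flow}
\bigl|\,p_v'+p_vq_v\,\partial_v\bar L(p)-u(1-2p_v)\,\bigr|\leq\eta .
\end{equation}
The next lemma reduces the analysis of SGA to a deterministic statement about all $\eta$-trajectories. We never need such a curve to stay close to an exact solution of the differential equation.

\begin{lemma}\label{track}
Let $0<\eta<1$ and fix a family $\mathcal F\subseteq2^X$. Suppose that
\begin{equation}\label{par}
\sigma\leq\frac{\eta^2}{10^4n^4K^3}\qquad\mbox{and}\qquad \mu\geq\frac{n^3(T+1)}{\sigma^5}.
\end{equation}
With probability at least $1-e^{-n}$, both of the following hold.
\begin{itemize}
\item[$(a)$] The frequency curve is an $\eta$-trajectory.
\item[$(b)$] For every $\tau\in[0,T]$ with $\Pr[S_{p(\tau)}\in\mathcal F]>\eta$, the population $P_{\lfloor\tau/\sigma\rfloor}$ contains a member of $\mathcal F$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $s=\sigma K$ and $\ell=\lceil\log_2(1/s)\rceil$. Then $s\ell\leq\sqrt s\leq\eta/(100n^2K)$. Let $\pi_t$ be the empirical distribution of $P_t$. Given the past, the members of $P_t$ are independent with a common law $\nu_t$. For $t<0$, set $\pi_t=\nu_t=\nu_0$.

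Let $\mathcal R\pi$ be the law of the crossover child of two independent samples from $\pi$. The map $\mathcal R$ preserves marginals and fixes the product law $\nu_0$. Selection changes the law of a parent by at most $s$ in total variation distance $d_{TV}$. Hence
\begin{equation}\label{tv}
d_{TV}(\nu_t,\mathcal R\pi_{t-1})\leq2s+n\sigma\leq2ns.
\end{equation}

By induction on $j$, one can sample from $\mathcal R^j\pi$ as follows. Give each element an independent uniform label in $\{0,1\}^j$. For each label that occurs, copy the bits with this label from a fresh sample of $\pi$. At most $n$ samples are used. So, for $\varphi:2^X\to[0,1]$, the quantity $G_j(\pi)=\E_{\mathcal R^j\pi}\varphi$ is the mean of a fixed $[0,1]$-valued function of $n$ independent samples from $\pi$. It follows that
\begin{equation}\label{lip}
|G_j(\pi)-G_j(\pi')|\leq n\,d_{TV}(\pi,\pi').
\end{equation}
For $j=\ell$, the labels are all distinct except with probability at most $n^2s$. If $\pi$ has marginals $p$, this gives
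\begin{equation}\label{mix}
|G_\ell(\pi)-\bar\varphi(p)|\leq n^2s.
\end{equation}
We use $2n+2$ test functions $\varphi$: the functions $x_v$ and $x_vL/K$ for $v\in X$, the function $L/K$, and the indicator of $\mathcal F$.

\textbf{Claim 1.} With probability at least $1-e^{-n}$, we have $|G_j(\pi_t)-G_j(\nu_t)|\leq2\sigma^2$ for all test functions, all $0\leq j<\ell$ and all $t\leq\lceil T/\sigma\rceil$.

Let $t\geq0$ and condition on the past. The value $G_j(\pi_t)$ is an average over all $n$-tuples of members of $P_t$. At most a fraction $n^2/\mu\leq\sigma^2$ of these tuples repeat an index, so the mean of $G_j(\pi_t)$ is within $\sigma^2$ of $G_j(\nu_t)$. Changing one member changes $G_j(\pi_t)$ by at most $n/\mu$. By the bounded differences inequality \cite{McDiarmid}, it deviates from its mean by more than $\sigma^2$ with probability at most $2\exp(-2\mu\sigma^4/n^2)\leq2e^{-2A}$, where $A=n(T+1)/\sigma\geq10^4n$. There are at most $4A^2$ events, and $8A^2e^{-2A}\leq e^{-n}$. Claim 1 follows.

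Assume the event in Claim 1 from now on. Each frequency then changes by at most $s+\sigma+2\sigma^2\leq3s$ per generation.

\textbf{Claim 2.} For $t=\lfloor\tau/\sigma\rfloor$, every test function satisfies $|\E_{\pi_t}\varphi-\bar\varphi(p(\tau))|\leq0.07\eta/K$.

By Claim 1, \eqref{tv} and \eqref{lip}, we have $|G_j(\pi_{t-j})-G_{j+1}(\pi_{t-j-1})|\leq3n^2s$. Sum this over $0\leq j<\ell$ and apply \eqref{mix} to $\pi_{t-\ell}$. Since $\bar\varphi$ is $1$-Lipschitz in each coordinate,
\[
|\E_{\pi_t}\varphi-\bar\varphi(p(\tau))|\leq3n^2s\ell+n^2s+3ns(\ell+1)\leq7n^2s\ell\leq0.07\eta/K.
\]
This proves Claim 2. Applied to the indicator of $\mathcal F$, it gives $(b)$.

For $(a)$, Claim 1 gives $|p_v(0)-p_v^0|\leq\eta$. A parent selected from $P_t$ contains $v$ with probability
\[
\tilde p_v=p_v(\sigma t)-\frac{\sigma\,\Cov_{\pi_t}(x_v,L)}{1-\sigma\E_{\pi_t}L},
\]
and a mutated child contains $v$ with probability $\tilde p_v+\sigma u(1-2\tilde p_v)$. For $\sigma t<\tau<\sigma(t+1)$ we have $|\tilde p_v-p_v(\tau)|\leq4s$. So by Claim 1, the slope $p_v'(\tau)$ differs from
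\[
-\Cov_{\pi_t}(x_v,L)+u(1-2p_v(\tau))
\]
by at most $Ks+8s+2\sigma\leq11Ks\leq0.11\eta$. By Claim 2, this covariance is within $0.21\eta$ of the covariance under $S_{p(\tau)}$, which equals $p_vq_v\partial_v\bar L$. This proves \eqref{flow}.
\end{proof}

We will also use the fact that the mean loss almost never increases. Put $Q=\sum_vp_vq_v(\partial_v\bar L)^2$. Since $|\partial_v\bar L|\leq K$, every $\eta$-trajectory satisfies
\begin{equation}\label{energy}
\frac{d}{d\tau}\bar L(p(\tau))\leq-Q+nK(u+\eta).
\end{equation}

\section{Solving MinGC}\label{sec3}

Let $C^*$ be an optimal solution and $opt=w(C^*)$. Write $r(S)=g(X)-g(S)$ for the \emph{deficit} of $S$, and $\Delta_vg(S)=g(S\cup\{v\})-g(S)$. We assume that $\emptyset$ is infeasible, and we scale $g$ so that every positive deficit is at least $1$. Put $\beta=r(\emptyset)$.

\subsection{Primal--Dual Method}

In the algorithm of Bar-Yehuda and Even \cite{BYE}, each element $v$ starts with slack $w_v$. While some minimal blocker has only elements of positive slack, its dual variable is raised and these slacks are lowered by the same amount. The elements of slack zero form the output. The total dual value is at most $opt$, because $C^*$ meets every blocker. If the width is $f$, each unit of dual value pays for at most $f$ units of weight.

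We need versions of these facts for a random set. Say that $g$ has \emph{spread} at most $f$, for a positive integer $f\leq n$, if
\[
\sum_{v\in X}\Delta_vg(S)\leq f\,r(S)\qquad\mbox{for all }S\subseteq X.
\]
The same parameter appears in work on supermodular density deletion \cite{CCK}.

\begin{lemma}\label{width}
If $g$ has spread at most $f$, then the instance has width at most $f$. Conversely, if an instance has width at most $f$, then the indicator function of its feasible sets has spread at most $f$.
\end{lemma}

\begin{proof}
Let $B$ be a minimal blocker and $S=X\setminus B$. Every $v\in B$ has $\Delta_vg(S)=r(S)>0$, so $|B|\leq f$. Conversely, the complement of an infeasible set $S$ contains a minimal blocker, and $S\cup\{v\}$ can be feasible only if $v$ lies in this blocker.
\end{proof}

So every instance of width $f$ has a utility function with spread at most $f$ and $\beta=1$. Define $a_v(p)=\E\,\Delta_vg(S_p)=-q_v\partial_v\bar r(p)\geq0$.

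\begin{lemma}\label{facts}
Let $g$ be monotone with spread at most $f$, and let $p\in[0,1]^X$.
\begin{itemize}
\item[$(i)$] $\sum_{v\in X}a_v\leq f\,\bar r$.
\item[$(ii)$] For every feasible set $C$, we have $\sum_{v\in C}a_v\geq\bar r\prod_{v\in C}p_v$. If $g$ is submodular, then $\sum_{v\in C}a_v\geq\bar r$.
\item[$(iii)$] If $0<\kappa<1$ and $\bar r<\kappa^f$, then $\{v:q_v<\kappa\}$ is feasible.
\end{itemize}
\end{lemma}

\begin{proof}
Part $(i)$ follows by taking expectations. For $(ii)$, write $C=\{v_1,\ldots,v_k\}$ and $C_i=\{v_1,\ldots,v_i\}$. As $C$ is feasible,
\[
\bar r=\sum_{i=1}^k\E\,\Delta_{v_i}g(S_p\cup C_{i-1}).
\]
If $g$ is submodular, the $i$-th term is at most $a_{v_i}$. In general, restrict the expectation defining $a_{v_i}$ to the event $C_{i-1}\subseteq S_p$. By independence,
\[
a_{v_i}\geq\Pr[C_{i-1}\subseteq S_p]\cdot\E\,\Delta_{v_i}g(S_p\cup C_{i-1}),
\]
and the probability is at least $\prod_{v\in C}p_v$.

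If the set in $(iii)$ is infeasible, its complement contains a minimal blocker, which has at most $f$ elements. With probability at least $\kappa^f$, the set $S_p$ misses this blocker and has deficit at least $1$. Then $\bar r\geq\kappa^f$.
\end{proof}

Part $(ii)$ is what removes the need for submodularity. When all frequencies are close to $1$, every monotone function satisfies the submodular inequality on average, up to a factor close to $1$.

\subsection{SGA on MinGC}

We use the standard penalty loss, and an initial distribution that prefers light elements:
\begin{equation}\label{loss}
L(S)=w(S)+M\,r(S),\qquad p_v^0=e^{-bw_v}.
\end{equation}
Suppose that the weights lie in $\{1,\ldots,W\}$. Put $N=nW$ and $\theta=1/(20fN)$. For general $g$, let $b=\theta/N$. For submodular $g$, any $b\in[\theta/N,1/W]$ is allowed; with unit weights, $b=\ln2$ gives the uniform initial population. Set
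\[
T=\frac{3n}{\theta b},\quad \kappa=\Bigl(\frac{\theta b}{5NT}\Bigr)^2,\quad M=\frac{2NT}{\kappa^f},\quad K=N+M\beta,\quad \eta=\frac1{2nKT}.
\]
Take any $u\in[0,\eta]$. Here and in Section \ref{further}, take the largest $\sigma$ and the smallest $\mu$ allowed by \eqref{par}. These parameters do not depend on $opt$.

\begin{theorem}\label{main}
Let $g$ be any monotone function with spread at most $f$, and let the weights lie in $\{1,\ldots,W\}$. With probability at least $1-e^{-n}$, SGA returns a feasible solution of weight at most $f\cdot opt$. Its running time is polynomial in $\beta$ and $(nW)^f$.
\end{theorem}

\begin{proof}
The running time follows from the choice of parameters. Let $\mathcal F$ be the family of feasible sets of weight at most $f\cdot opt$. By Lemma \ref{track}, it suffices to prove that every $\eta$-trajectory has $\Pr[S_{p(T)}\in\mathcal F]\geq1/2$.

The parameters satisfy $\theta\leq1/40$, $bW\leq1$, $T\geq6/\theta$, $n\kappa\leq1/2$ and $18\eta T\leq\theta b$. For the loss \eqref{loss}, condition \eqref{flow} gives
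\begin{equation}\label{ode}
p_v'=p_v(Ma_v-w_vq_v)+\xi_v,\qquad|\xi_v|\leq2\eta.
\end{equation}
Define the \emph{dual value} and the \emph{load} of $v$ by
\[
Y(\tau)=M\int_0^\tau\bar r,\qquad y_v(\tau)=M\int_0^\tau a_v.
\]
Both are nondecreasing. We bound $Y$ in two phases, and then show that elements of small load disappear from the population.

\textbf{The first phase} is the interval $[0,\theta b]$. It is so short that selection against weight has almost no effect.

\textbf{Claim 1.} $Y(\theta b)\leq(1+5\theta)\,b\cdot opt$.

We have $p_v(0)\geq e^{-1}-\eta$ and $p_v'\geq-W-2\eta$, so $p_v\geq1/4$ throughout this phase. Therefore $\ln p_v(0)\geq-bw_v-4\eta$ and $(\ln p_v)'\geq Ma_v-w_v-8\eta$. Integrating and using $12\eta\leq\theta b$, we get
\begin{equation}\label{slack}
0\geq\ln p_v(\tau)\geq y_v(\tau)-(1+2\theta)\,bw_v\qquad\mbox{for }\tau\leq\theta b.
\end{equation}
Thus the dual constraint of $v$ holds approximately, simply because a frequency cannot exceed $1$.

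If $b=\theta/N$, then \eqref{slack} also gives $\prod_{v\in C^*}p_v\geq e^{-2\theta}\geq1-2\theta$. So in both the general and the submodular case, Lemma \ref{facts}$(ii)$ yields $\sum_{v\in C^*}a_v\geq(1-2\theta)\bar r$. Hence
\[
(1-2\theta)\,Y(\theta b)\leq\sum_{v\in C^*}y_v(\theta b)\leq(1+2\theta)\,b\cdot opt,
\]
which proves Claim 1.

\textbf{The second phase} lasts until time $T$. Selection against weight now matters, and elements of $C^*$ may vanish from the population. We therefore compare with a different feasible set, consisting of the elements that are almost fixed.

\textbf{Claim 2.} $\bar r(p(T))<\kappa^f$ and $Y(T)\leq(1+6\theta)\,b\cdot opt$.

By Claim 1, there is a time $\tau_1\leq\theta b$ with $M\bar r\leq2N/\theta$. At this time $\bar L\leq N+2N/\theta\leq NT-1$. The error term in \eqref{energy} integrates to at most $2nK\eta T=1$. As $\bar L\geq0$, it follows that
\begin{equation}\label{budget}
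\bar L(p(\tau))\leq NT\ \mbox{ for }\tau\in[\tau_1,T],\qquad\int_{\tau_1}^TQ\leq NT.
\end{equation}
In particular, $\bar r\leq NT/M<\kappa^f$ on $[\tau_1,T]$.

Fix a time in this interval, and let $C=\{v:q_v<\kappa\}$. By Lemma \ref{facts}$(iii)$, $C$ is feasible. Moreover, $\prod_{v\in C}p_v\geq1-n\kappa\geq1/2$. Lemma \ref{facts}$(ii)$ and the identity $Ma_v=q_v(w_v-\partial_v\bar L)$ give
\[
M\bar r\leq2\sum_{v\in C}Ma_v\leq2\kappa N+2\sum_{v\in C}q_v|\partial_v\bar L|.
\]
For $v\in C$ we have $q_v<\kappa$ and $p_v\geq1/2$, so
\[
2q_v|\partial_v\bar L|\leq\frac{q_v}{\sqrt\kappa}+\sqrt\kappa\,q_v(\partial_v\bar L)^2\leq\sqrt\kappa\,\bigl(1+2p_vq_v(\partial_v\bar L)^2\bigr).
\]
Thus $M\bar r\leq\sqrt\kappa\,(3N+2Q)$. Integrating and using \eqref{budget},
\[
Y(T)-Y(\tau_1)\leq5NT\sqrt\kappa=\theta b.
\]
Together with Claim 1 and $opt\geq1$, this proves Claim 2.

Call $v$ \emph{tight} if $y_v(T)>(1-2\theta)\,bw_v$.

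\textbf{Claim 3.} The tight elements have total weight at most $f\cdot opt$.

By Lemma \ref{facts}$(i)$, we have $\sum_vy_v(T)\leq fY(T)$. By Claim 2, the total weight of the tight elements is therefore at most
\[
\frac{1+6\theta}{1-2\theta}\,f\cdot opt\leq(1+10\theta)f\cdot opt\leq f\cdot opt+\frac12.
\]
Both this weight and $f\cdot opt$ are integers, so Claim 3 follows.

\textbf{Claim 4.} If $v$ is not tight, then $p_v(T)\leq1/(4n)$.

Here $y_v(T)\leq1$. By \eqref{ode}, $p_v'\leq Ma_vp_v+2\eta$. Gr\"onwall's inequality gives, for all $\tau\leq T$,
\[
p_v(\tau)\leq e^{y_v(T)}\bigl(e^{-bw_v}+3\eta T\bigr)\leq e^{-2\theta b}+9\eta T\leq1-\theta b.
\]
So $v$ never comes close to fixation, and $w_vq_v\geq\theta b$ at all times. Now \eqref{ode} gives $p_v'\leq(Ma_v-\theta b)p_v+2\eta$. Hence
\[
p_v(T)\leq e^{1-\theta bT}+6\eta T\leq e^{1-3n}+\frac{\theta}{3}\leq\frac1{4n},
\]
which proves Claim 4.

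By Claim 4, the set $S_{p(T)}$ contains only tight elements with probability at least $3/4$. By Claim 2, it is infeasible with probability at most $\bar r<\kappa^f\leq1/4$. Claim 3 now gives $\Pr[S_{p(T)}\in\mathcal F]\geq1/2$.
\end{proof}

\begin{remark}
{\rm The theorem allows $u=0$, in which case crossover is the only source of new individuals. For general $g$, the mechanism can be pictured as follows. The initial population holds about $\mu bw_v$ copies of the allele ``$v$ is absent''; these copies are the slack of $v$. Crossover occasionally brings together absent alleles that form a blocker. Selection against such individuals removes the same number of copies of each of these alleles, which is a dual step.}
\end{remark}

\begin{corollary}\label{cor}
Consider a MinGC instance of width at most $f$, with arbitrary positive weights, given only by a feasibility test. For $0<\varepsilon\leq1$, the best result of $n$ runs of SGA on rounded weights has weight at most $(1+\varepsilon)f\cdot opt$ with probability at least $1-e^{-n}$. The total running time is $(n/\varepsilon)^{O(f)}$.
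\end{corollary}

\begin{proof}
Use the feasibility indicator as the utility function. By Lemma \ref{width}, it has spread at most $f$, and $\beta=1$. Let $W=fn\lceil n/\varepsilon\rceil+1$. For each $\lambda\in\{w_v:v\in X\}$, run SGA with weights $w'_v=\min\{\lceil nw_v/(\varepsilon\lambda)\rceil,W\}$.

Consider the run in which $\lambda$ is the largest weight in $C^*$. With the stated probability, its output $C$ satisfies $w'(C)\leq fw'(C^*)<W$. So no weight in $C$ was truncated, and
\[
w(C)\leq\frac{\varepsilon\lambda}{n}\,fw'(C^*)\leq f(opt+\varepsilon\lambda)\leq(1+\varepsilon)f\cdot opt.\qedhere
\]
\end{proof}

\subsection{GSEMO on Vertex Cover}

We now show that GSEMO lacks this mechanism. As in \cite{Source}, GSEMO starts from the population $\{\emptyset\}$ and minimizes the pair $(r,w)$. In each iteration it picks a uniformly random member and flips each bit with probability $1/n$. Unless the offspring is dominated, it is inserted, and the members it weakly dominates are removed.

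For vertex cover, $r$ counts the uncovered edges. Our instances have parallel edges. Equivalently, they are set cover instances in which each point lies in exactly two sets.

\begin{theorem}\label{lower}
For infinitely many $n$, there is a vertex cover instance with $n$ vertices, at most $n^{1.1}$ edges and weights in $\{1,\ldots,n\}$ with the following property. With probability $1-e^{-\Omega(n^{0.2})}$, every cover found by GSEMO in $2^n$ iterations has weight $\Omega(\log n)\cdot opt$.
\end{theorem}

\begin{proof}
We use a weighted form of the standard bad example for greedy. Let $k$ be a large multiple of $10$, and let $h=\lfloor0.1\log_2k\rfloor$. Take $k$ \emph{light} vertices of weight $1$ and \emph{heavy} vertices $z_1,\ldots,z_h$ of weight $k/10$. Join each light vertex to $z_j$ by $2^{h-j}$ edges. Then $opt\leq k$, and a cover that misses a light vertex has weight at least $hk/10$. It suffices to show that no individual containing all light vertices is generated.

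An individual has \emph{type} $(Z,i)$ if it consists of the heavy set $Z$ and $i$ light vertices. Its weight is $|Z|k/10+i$. Its deficit is $d(Z)(k-i)$, where $d(Z)=\sum_{z_j\notin Z}2^{h-j}$. The set $Z_j=\{z_1,\ldots,z_j\}$ is the unique minimizer of $d$ among heavy sets of size at most $j$, and $d(Z_j)=2^{h-j}-1$.

Let each member of the population reproduce at rate $1$ in continuous time. This does not change the law of the sequence of populations. Let $I(\tau)$ be the largest number of light vertices in an individual generated by time $\tau$. Put $\tau^*=2hk^{0.6}$.

\textbf{Claim 1.} $I(\tau^*)<k^{0.7}$ with probability $1-e^{-\Omega(k^{0.7})}$.

The population has at most one member of each weight, and thus at most $h+1$ members for each $i$. A mutation flips at least $c$ bits with probability at most $1/c!$. So $I$ jumps by $c\geq1$ at rate at most $(h+1)\sum_{a\geq0}1/(a+c)!\leq2(h+1)/c!$. It follows that $\E\,e^{I(\tau)}\leq\exp(2e^e(h+1)\tau)$. Markov's inequality proves Claim 1.

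\textbf{Claim 2.} With probability $1-e^{-\Omega(k^{0.2})}$, we have $I(\tau^*)<k^{0.7}$ and, for every $j\leq h$, an individual of some type $(Z_j,i_j)$ is generated by time $\tau^*$.

Consider the process while $I<k^{0.7}$, and let $j<h$. We show that type $(Z_j,i)$ is weakly dominated only by itself. A heavy set of size greater than $j$ gives a larger weight. Any other heavy set $Z\neq Z_j$ gives a deficit of at least
\[
(d(Z_j)+1)(k-k^{0.7})>d(Z_j)\,k,
\]
since $d(Z_j)+1\leq k^{0.1}$. Finally, distinct types with heavy set $Z_j$ are incomparable. So each type $(Z_j,i)$ stays in the population once it has been generated.

Suppose that some type $(Z_j,i)$ is present; this holds initially for $j=0$. The member of this kind with the largest $i$ produces type $(Z_j,i+1)$ at rate at least $(k-i)/(en)\geq1/3$. After time $k^{0.6}$, there are at least $k^{0.6}/4$ members with heavy set $Z_j$, except with probability $e^{-\Omega(k^{0.6})}$. Each of them produces heavy set $Z_{j+1}$ at rate at least $1/(en)$. This happens within a further time $k^{0.6}$, except with probability $\exp(-k^{1.2}/(4en))$. A union bound over $j$, together with Claim 1, proves Claim 2.

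\textbf{Claim 3.} On the event in Claim 2, no individual of type $(Z,i)$ with $k/5\leq i\leq k/2$ is accepted after time $\tau^*$.

Let $j=|Z|$. If $j<h$, this individual has deficit at least $(2^{h-j}-1)k/2\geq d(Z_{j+1})k$ and weight at least $(j+2)k/10$. So it is dominated by type $(Z_{j+1},i_{j+1})$. If $j=h$, it is dominated by type $(Z_h,i_h)$. Every individual generated earlier is weakly dominated by a current member of the population, so Claim 3 follows.

Consequently, all members have fewer than $k/5$ light vertices until one mutation flips at least $3k/10$ bits. Such a mutation is also needed to generate an individual containing all light vertices. It occurs within $2^n$ iterations with probability at most $2^n/(3k/10)!=e^{-\Omega(n\log n)}$.
\end{proof}

On the same instances, Theorem \ref{main} gives ratio $2$ in polynomial time. Polynomially many restarts of GSEMO do not close this gap.

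\subsection{Further Discussion}\label{further}

Suppose that $g$ is a sum of monotone functions, each depending on at most $f$ variables. A marginal gain of a term is at most the deficit of that term, so $g$ has spread at most $f$. Thus Theorem \ref{main} applies when $g$ counts the satisfied constraints in any system of monotone constraints on at most $f$ variables each. Examples are set cover of frequency $f$, and $0$--$1$ covering programs with at most $f$ nonzero real coefficients per row. In the second example, $g$ is generally not submodular. Corollary \ref{cor} applies to vertex deletion into any graph class whose forbidden induced subgraphs have at most $f$ vertices, and it needs only a membership test for the class.

We finish with two results for unbounded width. The first keeps the linear penalty and the uniform initial population. Its two logarithmic factors are analogous to those in online set cover \cite{Alon}.

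\begin{theorem}\label{setcover}
Consider unweighted set cover with $n$ sets and $m$ points, where $r$ counts the uncovered points. SGA with loss $|S|+Mr(S)$, the uniform initial population and suitable parameters achieves ratio $O(\log n\log(nm))$ in polynomial time, with probability at least $1-e^{-n}$.
\end{theorem}

\begin{proof}
Take $T=4\ln n+1$, $M=4n(T+2)$, $K=n+Mm$, $\eta=e^{-T}/(10T)$ and $u\leq\eta$. Consider an $\eta$-trajectory, and define $Y$ and $y_v$ as before.

By \eqref{ode}, $p_v'\geq-p_v-2\eta$, so $p_v\geq e^{-T}/4$ throughout. Hence $(\ln p_v)'\geq Ma_v-1-1/T$, which gives $y_v(T)\leq T+2$. Since $g$ is submodular, Lemma \ref{facts}$(ii)$ yields $Y(T)\leq(T+2)\,opt$. In particular, $\bar r\leq1/4$ at some time $\tau\in[T-1,T]$.

Let $\rho_j$ be the probability that $S_p$ leaves point $j$ uncovered. The frequencies of the sets containing $j$ sum to at most $\ln(1/\rho_j)$. Using $x\ln(1/x)\leq x\ln A+1/A$ with $A=Mm$, we get
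\[
\sum_vp_va_v\leq\sum_j\rho_j\ln\frac1{\rho_j}\leq\bar r\ln(Mm)+\frac1M.
\]
So the numbers $J_v=M\int_0^Tp_va_v$ have sum at most $J=(T+2)\ln(Mm)\,opt+T$.

If $J_v\leq1/8$, then \eqref{ode} gives $p_v\leq3/4$ throughout. Then $p_v'\leq Mp_va_v-p_v/4+2\eta$, and so $p_v(\tau)\leq J_v+2/n$. If $J_v>1/8$, then $p_v(\tau)\leq8J_v$ trivially. Hence $\E|S_{p(\tau)}|\leq8J+2$. By Markov's inequality, $S_{p(\tau)}$ is a cover of size at most $16J+4$ with probability at least $1/4$. Apply Lemma \ref{track} to the family of such covers.
\end{proof}

The second result shows that SGA also contains the greedy mechanism. It uses a logarithmic penalty, which expresses the same trade-off between weight and deficit as the invariants in \cite{Crawford,Source}. The ratio corresponds to Wolsey's bound for greedy \cite{Wolsey}, and its leading constant is optimal already for set cover \cite{DS}. The running time is polynomial in $\ln\beta$, whereas the bound in \cite{Source} is polynomial in $\beta$.

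\begin{theorem}\label{real}
Let $g$ be real-valued and submodular, let the weights be arbitrary positive numbers, and let $0<\varepsilon\leq1$. With probability at least $1-e^{-n}$, repeated runs of SGA find a feasible solution with ratio $(1+\varepsilon)^3\ln\beta+O(\varepsilon^{-2})$, in total time polynomial in $n$, $1/\varepsilon$ and $\ln\beta$.
\end{theorem}

\begin{proof}
The largest weight in $C^*$ lies between $opt/n$ and $opt$. So among $O(\varepsilon^{-1}n\log n)$ numbers of the form $w_v(1+\varepsilon)^j$, there is a $\lambda$ with $(1+\varepsilon)\,opt\leq\lambda\leq(1+\varepsilon)^2\,opt$. Make $n$ runs for each candidate. It suffices to show that a run with this $\lambda$ succeeds with probability at least $1-1/e$.

Discard the elements heavier than $\lambda$, and scale the weights so that $\lambda=1$. Let $n$ now count the remaining elements; the case $n=1$ is trivial. Define $\psi(x)=x$ on $[0,1]$ and $\psi(x)=1+\ln x$ for $x\geq1$. Put $H=1+\ln\beta$. Use $L=w+\psi(r)$, $p^0=0$, and
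\[
K=n+H,\qquad T=(100nK/\varepsilon)^2,\qquad u=\frac1{2nKT},\qquad\eta=\frac u2.
\]

Let $c_v=\E[\psi(r(S_p))-\psi(r(S_p\cup\{v\}))]\geq0$. For an infeasible set $S$, concavity gives $\psi(r(S))-\psi(r(S\cup\{v\}))\geq\Delta_vg(S)/r(S)$. By submodularity,
\[
\sum_{v\in C^*}c_v\geq\Pr[S_p\mbox{ is infeasible}].
\]
On an $\eta$-trajectory,
\[
p_v'\geq p_v(c_v-w_v-2u)+u/2\geq-2p_v+u/2.
\]
So for $\tau\geq1$ we have $p_v\geq u/5$ and $(\ln p_v)'\geq c_v-w_v-2u$. Sum over $v\in C^*$ and integrate over $[1,T]$. At some time $\tau$,
\[
\Pr[S_{p(\tau)}\mbox{ is infeasible}]\leq opt+2nu+\frac{n\ln(5/u)}{T-1}\leq1-\frac\varepsilon4,
\]
where we used $opt\leq1-\varepsilon/2$ and $\ln(5/u)\leq3\sqrt T$.

By \eqref{energy}, $\E\,w(S_{p(\tau)})\leq\bar L\leq H+2nKuT=H+1$. All weights are at most $1$, so the variance of $w(S_{p(\tau)})$ is also at most $H+1$. By Chebyshev's inequality, with probability at least $\varepsilon/8>\eta$, the set $S_{p(\tau)}$ is feasible and has weight at most
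\[
H+1+\sqrt{8(H+1)/\varepsilon}\leq(1+\varepsilon)(H+1)+2\varepsilon^{-2}.
\]
Lemma \ref{track} and $1=\lambda\leq(1+\varepsilon)^2\,opt$ complete the proof.
\end{proof}

\section{Conclusion}\label{sec4}

Proportional selection and uniform crossover together carry out the primal--dual method, with the slacks stored in the allele frequencies. Bounded width is therefore enough for an evolutionary algorithm to achieve a constant ratio on MinGC, however far the utility function is from being submodular. On weighted vertex cover, this gives SGA the ratio $2$, which GSEMO misses by a logarithmic factor.

Several questions remain open. Can the running time be reduced to a polynomial of small degree, and its exponential dependence on $f$ be removed? Do similar guarantees hold for tournament selection, or for weighted instances from the uniform initial population? Our theorems do not cover connected dominating set, which is handled in \cite{Source}. Nor do they cover feedback vertex set or Steiner forest with a constant ratio, for which the primal--dual method needs a reverse deletion step. It would be interesting to know whether evolution can perform that step too.

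\begin{thebibliography}{99}

\bibitem{Alon} N.~Alon, B.~Awerbuch, Y.~Azar, N.~Buchbinder, and J.~Naor. The online set cover problem. {\em SIAM Journal on Computing}, 39(2):361--370, 2009.

\bibitem{BYE} R.~Bar-Yehuda and S.~Even. A linear-time approximation algorithm for the weighted vertex cover problem. {\em Journal of Algorithms}, 2(2):198--203, 1981.

\bibitem{CCK} K.~Chandrasekaran, C.~Chekuri, and S.~Kulkarni. On deleting vertices to reduce density in graphs and supermodular functions. arXiv:2503.08828, 2025.

\bibitem{CLPV} E.~Chastain, A.~Livnat, C.~Papadimitriou, and U.~Vazirani. Algorithms, games, and evolution. {\em PNAS}, 111(29):10620--10623, 2014.

\bibitem{Crawford} V.~G. Crawford. An efficient evolutionary algorithm for minimum cost submodular cover. In {\em IJCAI}, 2019. arXiv:1908.01029.

\bibitem{DEL} D.-C. Dang, A.~V. Eremeev, and P.~K. Lehre. Level-based analysis of genetic algorithms for combinatorial optimization. arXiv preprint, 2015.

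\bibitem{DS} I.~Dinur and D.~Steurer. Analytical approach to parallel repetition. In {\em STOC}, 2014.

\bibitem{Friedrich} T.~Friedrich, J.~He, N.~Hebbinghaus, F.~Neumann, and C.~Witt. Approximating covering problems by randomized search heuristics using multi-objective models. {\em Evolutionary Computation}, 18(4):617--633, 2010.

\bibitem{Goldberg} D.~E. Goldberg. {\em Genetic Algorithms in Search, Optimization, and Machine Learning}. Addison-Wesley, 1989.

\bibitem{Hochbaum} D.~S. Hochbaum. Approximation algorithms for the set covering and vertex cover problems. {\em SIAM Journal on Computing}, 11(3):555--556, 1982.

\bibitem{Jansen} T.~Jansen, P.~S. Oliveto, and C.~Zarges. Approximating vertex cover using edge-based representations. In {\em FOGA}, 2013.

\bibitem{KR} S.~Khot and O.~Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. {\em Journal of Computer and System Sciences}, 74(3):335--349, 2008.

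\bibitem{KY} C.~Koufogiannakis and N.~E. Young. Greedy $\Delta$-approximation algorithm for covering with arbitrary constraints and submodular cost. {\em Algorithmica}, 66(1):113--152, 2013.

\bibitem{Livnat} A.~Livnat, C.~Papadimitriou, A.~Rubinstein, G.~Valiant, and A.~Wan. Satisfiability and evolution. In {\em FOCS}, 2014.

\bibitem{McDiarmid} C.~McDiarmid. On the method of bounded differences. In {\em Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{Nagylaki} T.~Nagylaki. The evolution of multilocus systems under weak selection. {\em Genetics}, 134(2):627--647, 1993.

\bibitem{OW} P.~S. Oliveto and C.~Witt. Improved time complexity analysis of the simple genetic algorithm. {\em Theoretical Computer Science}, 605:21--41, 2015.

\bibitem{OpenAI} OpenAI. The factor-two hardness threshold for vertex cover. Preprint, github.com/openai/math, September 2026.

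\bibitem{Pitt} L.~Pitt. A simple probabilistic approximation algorithm for vertex cover. Technical report, Yale University, 1985.

\bibitem{PFN} M.~Pourhassan, T.~Friedrich, and F.~Neumann. On the use of the dual formulation for minimum weighted vertex cover in evolutionary algorithms. In {\em FOGA}, 2017.

\bibitem{PSN} M.~Pourhassan, F.~Shi, and F.~Neumann. Parameterized analysis of multiobjective evolutionary algorithms and the weighted vertex cover problem. {\em Evolutionary Computation}, 27(4):559--575, 2019.

\bibitem{RRS} Y.~Rabani, Y.~Rabinovich, and A.~Sinclair. A computational view of population genetics. {\em Random Structures and Algorithms}, 12(4):313--334, 1998.

\bibitem{Veldt} N.~Veldt. Growing a random maximal independent set produces a 2-approximate vertex cover. In {\em SOSA}, 2024.

\bibitem{Wolsey} L.~A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. {\em Combinatorica}, 2(4):385--393, 1982.

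\bibitem{Source} Y.~Zhang, C.~Zhu, S.~Tang, Y.~Ran, D.-Z. Du, and Z.~Zhang. Evolution is still good: Theoretical analysis of evolutionary algorithms on general cover problems. arXiv preprint, October 2022.

\end{thebibliography}

\end{document}
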